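# Why reweighting cannot replace resampling for correcting sampling bias with Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

When the groups of a population enter a data set in the wrong proportions, the loss can be corrected by resampling or by reweighting. The two corrections have the same expected gradient. We show that under Adam they nevertheless lead to different solutions, however small the learning rate is. The reason is that, for every bounded gradient distribution, the expected Adam step is a positive multiple of a trimmed mean, from which at most a fraction $\delta=1-\sqrt{\beta_2}$ of the draws has been removed. From this we determine the worst-case bias of Adam for arbitrary proportions, with an asymptotically sharp constant: it is the largest population mass that a fraction $\delta$ of the draws can carry. This equals $\delta$ for resampling and can be of order one for reweighting. For two homogeneous groups, in any dimension and without convexity, reweighted Adam multiplies the intended weight of a minority with sampling proportion $f$ by $(1-\delta/f)_++o(1)$ as $\beta_2\to1$. A group rarer than $\delta$ is therefore erased. When losses vary within a group, retuning the weights cannot remove the bias.

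## 1 Introduction

Training data often contain some groups of a population far less frequently than the population itself does. There are two standard corrections. *Resampling* draws each group at its population proportion. *Reweighting* draws from the data as they are and multiplies each loss by the ratio of the population proportion to the sampling proportion. Both produce an unbiased gradient of the population loss.

An, Ying and Zhu (2021) asked why resampling often works better. For stochastic gradient descent (SGD) they traced the difference to the variance of the gradient, which affects stability and the choice among local minima. They left open what happens for more elaborate optimizers, including Adam (Kingma and Ba, 2015), which they used in their own experiments. Under SGD, a small enough learning rate still brings either method to critical points of the correct loss. We ask which loss Adam minimizes.

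**Main contributions.** The answer is governed by one number, $\delta=1-\sqrt{\beta_2}$, where $\beta_2$ is the second-moment parameter.

- Adam follows a trimmed mean of its gradients. The trimmed fraction is at most $\delta$, whatever the gradient distribution (Lemma 1).
- For any number of groups, the largest population gradient at an equilibrium of Adam is the population mass carried by the most heavily weighted fraction $\delta$ of the draws. The upper bound is non-asymptotic, and the lower bound matches it up to a factor $1-o(1)$ under a mild overlap condition. Resampling is the unique scheme minimizing this mass (Theorem 3).
- In the two-group model of An, Ying and Zhu, we identify the objective of Adam exactly. The effective weight of the minority has a phase transition at sampling proportion $\delta$ (Theorem 4).
- The erasure of rare groups persists with minibatches and with loss variation inside the groups (Theorem 5). Other choices of weights leave a bias as well (Theorem 6).

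**Related work.** An and Ying (2021) combine resampling and reweighting to influence minima selection by SGD. Byrd and Lipton (2019) observe that weights lose their effect on separable data. The effect studied here is different, and already occurs for mean estimation.

Reddi, Kale and Kumar (2018) showed that a sufficiently rare and large gradient can make Adam converge to the wrong point. Our lower-bound examples are of their type. Zhou et al. (2019) explained this failure by the smaller net update factor that a large gradient receives, and our function $\varphi$ is a conditional expectation of that factor. Défossez et al. (2022) and Zhang et al. (2022) prove convergence up to an error that shrinks as $\beta_2\to1$.

The drift that we study is the Adam vector field of Dereich and Jentzen (2024). Dereich et al. (2025) show on quadratic problems that asymmetric data displace its zeros. The preprint *Residence and escape in stochastic AdamW* (2026) includes an experiment in which importance sampling moves the equilibrium. Thus it is known that Adam can be biased. To our knowledge, the bound on the trimmed fraction, the sharp worst-case bias and the threshold law are new.

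## 2 Problem setup

The population has $K$ groups with proportions $a_i>0$. An individual is a pair $\xi=(i,z)$, where $i$ is the group and $z$ is uniform on $[0,1]$. Its loss $\ell(\theta;\xi)\ge0$, for $\theta\in\mathbb R^d$, satisfies $|\partial_j\ell|\le1$ and has a Lipschitz gradient, uniformly in $\xi$. The group and population losses are
$$V_i(\theta)=\mathbb E_z\,\ell(\theta;i,z),\qquad V=\sum_i a_iV_i .$$
A group is *homogeneous* if its loss does not depend on $z$.

At each step, independently, we draw group $i$ with probability $f_i>0$ and use the gradient $w_i\nabla\ell$, where $w_i=a_i/f_i$. For reweighting, the $f_i$ are the proportions in the data. For resampling, $f=a$ and all weights equal one. The batch size is one unless stated otherwise.

With $g_t$ the weighted gradient at $\theta_t$, Adam updates each coordinate by
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad \theta_{t+1}=\theta_t-\eta\frac{m_t}{\sqrt{v_t}+\epsilon},$$
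starting from $m_0=v_0=0$. The usual initialization corrections do not affect our results. Throughout,
$$0\le\beta_1<1,\qquad \delta:=1-\sqrt{\beta_2}\in\Big(0,\frac{1-\beta_1}2\Big],\qquad 0<\epsilon\le\delta .$$
This covers $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$, for which $\delta\approx0.0005$ and $\delta\approx0.025$. We write
$$L=\log\frac1\delta,\qquad c=\frac{1-\beta_1}{1-\beta_1-\delta}\in(1,2].$$

Let $G$ be a bounded real random variable, and let $G_0,G_1,\dots$ be independent copies, indexed by their age. The *drift* of $G$ is
$$D(G)=\mathbb E\frac{m}{\sqrt v+\epsilon},\qquad m=(1-\beta_1)\sum_{n\ge0}\beta_1^nG_n,\quad v=(1-\beta_2)\sum_{n\ge0}\beta_2^nG_n^2 .\tag{1}$$
Applying (1) to each coordinate of the weighted gradient at $\theta$ gives a vector field $D(\theta)$. Its zeros are the *equilibria*. For the actual iterates we use the long-run average at small learning rate,
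$$\langle F\rangle=\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E F(\theta_t).$$
For SGD, the usual descent argument gives $\langle\|\nabla V\|^2\rangle=0$ for every $f$.

## 3 Drift analysis

A simple example shows where $\delta$ comes from. Take $\beta_1=\epsilon=0$, and let the gradient be $1$ with probability $p$ and $0$ otherwise. A zero gradient multiplies the step size $v^{-1/2}$ by $1/(1-\delta)$. If $\mathbb Ev^{-1/2}$ is finite, the zero gradients therefore receive a share $(1-p)/(1-\delta)$ of the total step size. The share left for the nonzero gradients is $(p-\delta)/(1-\delta)$, rather than $p$, and it vanishes at $p=\delta$.

For general $G$, let $\varphi_n(g)$ be the expectation of $1/(\sqrt v+\epsilon)$ when $G_n$ is replaced by the number $g$. Define
$$\varphi=(1-\beta_1)\sum_{n\ge0}\beta_1^n\varphi_n,\qquad k=\frac{\varphi}{\varphi(0)},\qquad \kappa=\mathbb E\frac1{\sqrt v+\epsilon}.$$
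The next two lemmas hold for every $\epsilon>0$. They also hold for $\epsilon=0$ if $|G|$ is bounded away from zero.

**Lemma 1.** *The function $k$ takes values in $(0,1]$ and decreases with $|g|$. Moreover,*
$$D(G)=\varphi(0)\,\mathbb E[k(G)G],\qquad \mathbb E\,k(G)=\frac{\kappa}{\varphi(0)}\ge1-\delta .$$

We can read $k(g)$ as the probability that Adam keeps a gradient of size $g$. At most a fraction $\delta$ is discarded, but this fraction counts *draws*, without regard to their weights. The next lemma shows that rare large values absorb the trimming. Put
$$\Psi_p(s)=\sum_{n\ge0}\frac{p(1-p)^n}{(1-\delta)^n+s},\qquad H_p(s)=\frac{1-\delta}{\Psi_p(s)} .$$
The function $H_p$ is increasing, and $H_p(ts)\le tH_p(s)$ for $t\ge1$.

**Lemma 2.** *Let $R$ be an event of probability $p\in(0,1)$, and suppose $\mathbb E[G^2\mid R^c]\le\sigma^2$.*

*(a) If $|G|=S>0$ on $R$, then*
$$k(S)\le\frac{\varphi(S)}\kappa\le c\,H_p\Big(\frac{\sigma+\epsilon}{S\sqrt\delta}\Big).$$

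*(b) If $p\le\delta$ and $\mathbb E[|G|;R]\le\mu$ with $\mu>0$, then*
$$\mathbb E[k(G)|G|;R]\le2c\mu\,H_p\Big(\frac{(\sigma+\epsilon)\sqrt\delta}{2\mu}\Big).$$

*(c) For $0<s<1$,*
$$H_p(s)\le(1+\sqrt s)\Big[\Big(1-\frac\delta p\Big)_++\frac4{\log(1/s)}\Big].$$
*If $p\le\delta$, then also $H_p(s)\le4s^{1-p/\delta}$.*

**Results for arbitrary proportions.** Define
$$\Lambda=\max\Big\{\sum_ia_it_i:\ 0\le t_i\le1,\ \sum_if_it_i\le\delta\Big\},\qquad \alpha=\sum_i\min(a_i,f_i).$$
Thus $\Lambda$ is the largest population mass carried by a fraction $\delta$ of the draws, and $\alpha$ is the overlap of the two sets of proportions.

**Theorem 3.** *For every problem in every dimension, each equilibrium $\theta$ of Adam satisfies*
$$\|\nabla V(\theta)\|_\infty\le\Lambda .$$
*Conversely, let $b=\big(1-\frac{130}{\alpha L}\big)\Lambda$ and suppose $b>0$. There is a one-dimensional problem with convex losses that has an equilibrium with $V'\ge b$. On this problem the iterates satisfy $\langle(b-V')_+\rangle=0$.*

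The proofs are in Appendix A. If the overlap stays bounded below, the worst-case bias is $(1-o(1))\Lambda$ as $\beta_2\to1$, uniformly over the number of groups and their proportions.

Taking all $t_i=\delta$ shows that $\Lambda\ge\delta$. If $f\ne a$, moving some mass to a group with a larger weight makes the inequality strict. Hence $\Lambda=\delta$ exactly for resampling. In that case Theorem 3 also gives the sharp asymptotic size of the failure found by Reddi et al. For two groups with $\delta\le f_2<a_2$, reweighting has $\Lambda=a_2\delta/f_2$. For $f_2\le\delta$ it has $\Lambda\ge a_2$.

## 4 Convergence analysis

We now determine what Adam does on each given problem, beginning with the model of An, Ying and Zhu.

**Theorem 4.** *Consider two homogeneous groups. There is a number $\rho>0$, depending only on $(f_2,\beta_1,\beta_2)$, such that for all losses and all dimensions*
$$\lim_{\epsilon\to0}\big\langle\|\nabla(a_1V_1+\rho\,a_2V_2)\|^2\big\rangle=0 .$$
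*It satisfies $\rho\ge1-\delta/f_2$ and $1/\rho\ge1-\delta/f_1$. If $f_2\le1/2$, then*
$$0\le\rho-\Big(1-\frac\delta{f_2}\Big)_+\le\frac CL,\tag{2}$$
*where $C$ depends only on $\beta_1$. If $f_2\le\delta$, then*
$$\rho\le\frac{\sqrt\delta}{2f_2}\Big(\frac{8cf_2}{\sqrt\delta}\Big)^{\delta/f_2}.\tag{3}$$

To see the size of the effect, take $(\beta_1,\beta_2)=(0.9,0.999)$ and $a_1/a_2=0.4/0.6$. Let $V_1$ and $V_2$ be Huber losses centered at $0$ and $1$, so that the population minimizer is $0.6$. With resampling, the minimizer of Adam's objective is within $10^{-3}$ of this value. With reweighting and $f_2=10^{-2}$, we still have $\rho>0.94$. For $f_2=10^{-4}$, however, (3) gives $\rho<10^{-5}$, and the minimizer lies below $2\cdot10^{-5}$. Sixty percent of the population has disappeared from the objective, although every gradient is unbiased.

**Loss variation and minibatches.** The very small number in (3) uses homogeneity and the limit $\epsilon\to0$. The threshold needs neither. In a minibatch, we average independent weighted gradients.

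**Theorem 5.** *The following bounds hold with $C$ depending only on $\beta_1$ and, in (b), on $W$.*

*(a) For resampling with any batch size, $\langle\|\nabla V\|^2\rangle\le Cd\delta$.*

*(b) For reweighting with any batch size, let $\mathcal R$ be a set of groups that is represented in a batch with probability $p\in(0,\delta]$. Suppose the other groups have weights at most $W$. Then*
$$\Big\langle\Big\|\nabla\sum_{i\notin\mathcal R}a_iV_i\Big\|^2\Big\rangle\le Cd\,\min\Big\{\frac1L,\ \delta^{(1-p/\delta)/2}\Big\}.$$

*(c) For reweighting with two groups and batch size one, let the second group be homogeneous, with $\delta<f_2\le1/2$. Then*
$$\Big\langle\Big\|\nabla\Big(a_1V_1+\Big(1-\frac\delta{f_2}\Big)a_2V_2\Big)\Big\|^2\Big\rangle\le\frac{Cd}L .$$

In (b), the groups in $\mathcal R$ may make up most of the population and may have arbitrary losses. Adam approximately solves the problem from which they have been deleted.

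**Other choices of weights.** For homogeneous groups, Theorem 4 suggests dividing $w_2$ by $\rho$. This repair fails in general, because trimming also distorts the average inside a group.

**Theorem 6.** *There is a one-dimensional convex problem with two groups and minimizer $\theta^*$ with the following property. For every $f_2$ and all weights $w_1>0$ and $w_2\ge\epsilon/\sqrt\delta$,*
$$\big\langle\min\{1,(\theta-\theta^*+b)_+\}\big\rangle=0,\qquad b=\frac{1-\beta_1}{2000}\cdot\frac{\delta}{\delta+f_2}.$$

So the iterates settle at a distance at least of order $\min(1,\delta/f_2)$ from $\theta^*$, whichever weights are used. The condition on $w_2$ only excludes weights so small that $\epsilon$ switches off the normalization. The proofs are in Appendix B.

## 5 Discussions

An unbiased gradient is not enough to correct sampling bias under Adam. The optimizer can discard a fraction $1-\sqrt{\beta_2}$ of the draws, and reweighting can place a large part of the population on that fraction. Resampling spreads the population evenly over the draws. When reweighting is unavoidable, $1-\sqrt{\beta_2}$ should be small compared with the probability that a batch contains the rare group. Reducing the learning rate is no substitute.

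This mechanism concerns groups that are absent from most batches. It does not explain the particular experiments of An, Ying and Zhu, where almost every batch contains both groups. Our results are for the limit of small learning rate, and the sharp constant of Theorem 3 is proved for batch size one. Finding that constant for larger batches, and extending the threshold law to matrix preconditioners, are natural next steps.

## A Proofs in section 3

We write $\operatorname{clip}(x)=\max(-1,\min(1,x))$ for the derivative of the Huber loss. Statements about the iterates use Lemma 7, which is proved independently in Appendix C.

### A.1 Proof of Lemma 1

Each $\varphi_n$ is positive and decreases with $|g|$. Conditioning on $G_n$ in the $n$-th term of $m$ gives $D(G)=\mathbb E[\varphi(G)G]$. Also $\mathbb E\varphi_n(G)=\kappa$ for every $n$, so $\mathbb E\varphi(G)=\kappa$.

It remains to bound $\varphi_n(0)$. Delete $G_n$ from the sequence and close the gap, setting
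$$v'=(1-\beta_2)\Big(\sum_{j<n}\beta_2^jG_j^2+\sum_{j>n}\beta_2^{j-1}G_j^2\Big).$$
Then $v'$ has the same law as $v$. The value of $v$ with $G_n$ replaced by zero is at least $\beta_2v'$. Therefore
$$\varphi_n(0)\le\mathbb E\frac1{\sqrt{\beta_2}\,(\sqrt{v'}+\epsilon)}=\frac\kappa{1-\delta}.$$
Averaging over $n$ gives $\kappa/\varphi(0)\ge1-\delta$. ∎

### A.2 Proof of Lemma 2

We first record two estimates. Dropping the terms of age less than $n$ from $v$ gives $\varphi_n\le(1-\delta)^{-n}\varphi_0$. Summing the geometric series,
$$\varphi\le c(1-\delta)\varphi_0 .\tag{4}$$
Next, for any event $R$ of probability $p\le1$,
$$\mathbb E[\varphi(G)|G|;R]\le c(1-\delta)\min\Big\{\frac p{\sqrt{1-\beta_2}},\ \sqrt p\Big\}.\tag{5}$$
The first bound follows from (4) and $v\ge(1-\beta_2)G_0^2$.

For the second, let $q_n=\mathbb E[G_n^2/(v+\epsilon^2)]$, and let $\tilde v$ be $v$ with $G_0$ and $G_n$ exchanged. Since $v-\tilde v$ is a nonnegative multiple of $G_0^2-G_n^2$,
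$$2(q_0-q_n)=\mathbb E\Big[(G_0^2-G_n^2)\Big(\frac1{v+\epsilon^2}-\frac1{\tilde v+\epsilon^2}\Big)\Big]\le0 .$$
As $(1-\beta_2)\sum_n\beta_2^nq_n\le1$, we get $q_0\le1$. Now (4) and Cauchy–Schwarz give (5). In particular, $|D(G)|\le2$.

Copy the event $R$ along with $G$, and let $N$ be the age of the youngest copy in which $R$ occurs. Then $\mathbb P(N=n)=p(1-p)^n$. We will use $\delta\le1-\beta_2\le2\delta$, and $k\le\varphi/\kappa$, which holds because $\kappa\le\varphi(0)$.

*(a)* Given $N=n$, write $v=v'+\beta_2^nv''$, where $v'$ collects the ages below $n$. The two parts are independent, and
$$\mathbb E\sqrt{v'}\le\sigma,\qquad v''\ge\delta S^2,\qquad \mathbb E(v'')^{-1/2}\ge\varphi_0(S).$$
Put $s=(\sigma+\epsilon)/(S\sqrt\delta)$. Jensen's inequality gives
$$\mathbb E\Big[\frac1{\sqrt v+\epsilon}\,\Big|\,N=n,\,v''\Big]\ge\frac1{\sigma+\epsilon+(1-\delta)^n\sqrt{v''}}\ge\frac{(v'')^{-1/2}}{(1-\delta)^n+s}.$$
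Thus $\kappa\ge\Psi_p(s)\varphi_0(S)$, and (4) gives the claim.

*(b)* Split $v=v_R+v_{R^c}$ according to whether $R$ occurs in each copy. Given $N=n$, we have $\mathbb E\sqrt{v_{R^c}}\le\sigma$. Bounding an $\ell^2$ norm by an $\ell^1$ norm gives
$$\mathbb E[\sqrt{v_R}\mid N=n]\le\sqrt{1-\beta_2}\,(1-\delta)^n\Big(\frac\mu p+\frac\mu\delta\Big)\le(1-\delta)^nA,\qquad A=\frac{2\mu\sqrt{1-\beta_2}}p .$$
By Jensen's inequality,
$$\kappa\ge\mathbb E\frac1{\sigma+\epsilon+(1-\delta)^NA}=\frac1A\Psi_p\Big(\frac{\sigma+\epsilon}A\Big).\tag{6}$$
Divide the first bound in (5) by (6), and use $A\ge2\mu/\sqrt\delta$.

*(c)* Suppose first that $p\ge\delta$, and put $q=(1-p)/(1-\delta)\le1$. Let $M$ be the number of $n\ge0$ with $(1-\delta)^n\ge\sqrt s$. Then $M\ge\log(1/s)/(4\delta)$, and
$$\Psi_p(s)\ge\frac{p\,\Sigma}{1+\sqrt s},\qquad \Sigma=\sum_{n<M}q^n .$$
The first bound follows from
$$\frac1\Sigma=1-q+\frac{q^M}\Sigma\le\frac{p-\delta}{1-\delta}+\frac1M .$$
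Decreasing $p$ makes $N$ stochastically larger, so it increases $\Psi_p(s)=\mathbb E[((1-\delta)^N+s)^{-1}]$. The case $p<\delta$ therefore follows from the case $p=\delta$.

For the second bound, take $n=\lceil\log s/\log(1-\delta)\rceil$. For $p\le\delta$, concavity of the logarithm gives $1-p\ge(1-\delta)^{p/\delta}$. Hence
$$\Psi_p(s)\ge\frac{(1-p)^n}{2s}\ge\frac{s^{p/\delta}}{4s}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $G$ be one coordinate of the weighted gradient at an equilibrium, and let $w$ be the weight of the draw. By Lemma 1, $\mathbb E[k(G)G]=0$. Therefore
$$|\mathbb EG|=|\mathbb E[(1-k(G))G]|\le\mathbb E[(1-k(G))w]=\sum_ia_it_i,$$
where $t_i=\mathbb E[1-k(G)\mid i]$. Lemma 1 gives $\sum_if_it_i\le\delta$, which proves the upper bound.

For the converse, take maximizers $t_i$ in the definition of $\Lambda$, and let $R=\{(i,z):z\le t_i\}$. Then $\mathbb P(R)=\delta$ and $\mathbb E[w;R]=\Lambda$. Put $\gamma=130/(\alpha L)<1$. Since $\delta L<1$, this implies $\alpha\ge4\delta$. Choose Huber losses with
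$$\ell'(\theta;\xi)=\begin{cases}\operatorname{clip}(\theta+2),&\xi\in R,\\ \gamma\min(1,\Lambda/w)\operatorname{clip}(\theta),&\xi\notin R.\end{cases}$$
For $\theta\ge0$ all gradients are nonnegative and those in $R$ are positive, so $D(\theta)>0$.

For $\theta\le-1$, apply Lemma 2(b,c) with $p=\delta$ and $\mu=\sigma=\Lambda$. Since $\epsilon\le\delta\le\Lambda$,
$$\mathbb E[k(G)|G|;R]\le4\Lambda H_\delta(\sqrt\delta)\le\frac{64\Lambda}L .$$
Outside $R$ we have $G=-\gamma\min(w,\Lambda)$. Moreover, $\mathbb E\min(w,\Lambda)\ge\Lambda\,\mathbb E\min(w,1)=\Lambda\alpha$. Removing $R$ and the trimmed fraction costs at most $2\delta\Lambda$, so
$$-\mathbb E[k(G)G;R^c]\ge\gamma\Lambda(\alpha-2\delta)\ge\frac{65\Lambda}L .$$
Thus $D(\theta)<0$ for $\theta\le-1$. By continuity there is an equilibrium in $[-1,0]$, and on this interval $V'\ge(1-\gamma)\Lambda=b$.

Finally, let $U$ vanish on $[-1,0]$, with $U'=\operatorname{clip}(\theta+1)$ to the left and $U'=\operatorname{clip}(\theta)$ to the right. The drift is continuous, and it is constant on each side of $[-3,1]$. Hence $U'D$ is at least a positive multiple of $|U'|$, and Lemma 7 gives $\langle|U'|\rangle=0$. The function $(b-V')_+$ is bounded, Lipschitz and zero on $[-1,0]$, so it is at most a multiple of $|U'|$. ∎

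## B Proofs in section 4

### B.1 Proof of Theorem 4

*The objective.* Let $D_\epsilon(x,y)$ be the drift of a variable equal to $x$ with probability $f_1$ and to $y$ with probability $f_2$. Let $M_i$ and $N_i$ be the total coefficients of the draws from group $i$ in $m$ and $v$. Almost surely $N_1,N_2>0$, and
$$D_\epsilon(x,y)=\mathbb E\frac{M_1x+M_2y}{\sqrt{N_1x^2+N_2y^2}+\epsilon}.$$
The integrand is bounded by $c/\sqrt{1-\beta_2}$, because $v\ge(1-\beta_2)\beta_2^nG_n^2$ for every $n$. So $D_\epsilon(x,y)$ is jointly continuous for $\epsilon\ge0$ and $(x,y)\ne0$.

For $\epsilon=0$ and $(x,y)=(1,-r)$ with $r>0$, the derivative of the integrand in $r$ is
$$-\frac{M_2N_1+rM_1N_2}{(N_1+r^2N_2)^{3/2}}<0 .$$
The expectation is positive as $r\to0$ and negative as $r\to\infty$, so it has a unique zero $r_*$. The function $D_0$ is odd, invariant under positive scaling, and positive on the first quadrant away from the origin. It therefore has the sign of $x+y/r_*$.

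Set $h_\epsilon=(x+y/r_*)D_\epsilon$, with value zero at the origin. Since $D_\epsilon$ is bounded, $h_\epsilon\to h_0$ uniformly on bounded sets. The function $h_0$ is continuous and nonnegative, and vanishes only where $x+y/r_*=0$. By compactness, for each $\zeta>0$ there is $C_\zeta$ such that
$$(x+y/r_*)^2\le\zeta+C_\zeta h_0(x,y)\qquad\text{for }|x|\le w_1,\ |y|\le w_2.$$
Define $\rho=f_1/(f_2r_*)$ and $U=a_1V_1+\rho a_2V_2$. At $(x,y)=(w_1\partial_jV_1,w_2\partial_jV_2)$ we have $\partial_jU=f_1(x+y/r_*)$. Sum over $j$ and apply Lemma 7. Letting first $\epsilon\to0$ and then $\zeta\to0$ proves the convergence statement.

*Bounds on $\rho$.* Use Lemmas 1 and 2 with $\epsilon=0$ and $(x,y)=(1,-r_*)$. Zero drift means $f_1\varphi(1)=f_2r_*\varphi(r_*)$, so $\rho=\varphi(r_*)/\varphi(1)$. By Lemma 1,
$$f_1\varphi(1)+f_2\varphi(r_*)=\kappa\ge(1-\delta)\max\{\varphi(1),\varphi(r_*)\}.$$
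This gives $\rho\ge1-\delta/f_2$ and $1/\rho\ge1-\delta/f_1$.

Now let $f_2\le1/2$. Since $D_0(1,-1)=f_1-f_2\ge0$, we have $r_*\ge1$. Hence $\rho\le1$ and $\kappa\le\varphi(1)$. Lemma 2(a) and $1/r_*\le2f_2\rho$ yield
$$\rho\le c\,H_{f_2}\big(2f_2\rho/\sqrt\delta\big).\tag{7}$$
It suffices to prove (2) for small $\delta$. If $f_2\ge\delta^{3/4}$, it follows from $1-\delta/f_2\le\rho\le1$. Otherwise the argument of $H$ in (7) is at most $2\delta^{1/4}$, and (2) follows from Lemma 2(c) and $c=1+O(\delta)$.

If $f_2\le\delta$, then (7) and Lemma 2(c) give
$$\rho\le4c\,\big(2f_2\rho/\sqrt\delta\big)^{1-f_2/\delta}.$$
This also holds when the base is at least one, since $\rho\le1$. Solving for $\rho$ gives (3). ∎

### B.2 Proof of Theorem 5

Fix $\theta$ and a coordinate $j$, and let $G$ be that coordinate of the batch gradient. In each case we find an objective $U$ and numbers $\omega\ge0$ and $\nu\in[\sqrt\delta,1]$, independent of $\theta$ and $j$, such that, with $g=\partial_jU$,
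$$\begin{gathered}D(G)=\varphi(0)(g+e_1+e_2),\qquad \varphi(0)\ge\nu/C,\\ |e_1|\le C\delta,\qquad |e_2|\le C\omega,\qquad \varphi(0)|e_2|\le C\nu .\end{gathered}\tag{8}$$

These estimates suffice. If $|g|\ge4|e_1|$, then $gD(G)\ge\varphi(0)(g^2/2-e_2^2)$. Otherwise $|g|\le C\delta$, and $|D(G)|\le2$ gives $gD(G)\ge-C\delta$. In both cases, after enlarging $C$,
$$gD(G)\ge\nu g^2/C-C(\nu\omega+\delta).$$
Summing over $j$ and applying Lemma 7 gives
$$\langle\|\nabla U\|^2\rangle\le Cd\,(\omega+\delta/\nu).\tag{9}$$

*(a)* Take $U=V$, $e_1=-\mathbb E[(1-k(G))G]$ and $e_2=0$. Since $|G|\le1$, we have $|e_1|\le\delta$ and $\varphi(0)\ge\kappa\ge1/2$. Thus (8) holds with $\nu=1$ and $\omega=0$.

*(b)* Let $B$ be the batch size and $R$ the event that the batch meets $\mathcal R$. Take
$$U=\Big(1-\sum_{i\in\mathcal R}f_i\Big)^{B-1}\sum_{i\notin\mathcal R}a_iV_i .$$
The prefactor lies in $[1/2,1]$, and $g=\mathbb E[G;R^c]$. Set
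$$e_1=-\mathbb E[(1-k(G))G;R^c],\qquad e_2=\mathbb E[k(G)G;R].$$
Let $\nu=\sqrt\delta$, and let $\omega$ be the minimum in the statement.

Lemma 1 gives $|e_1|\le W\delta$. Since $\mathbb E|G|\le1$, Lemma 2(b,c) with $\mu=1$ and $\sigma=W$ gives $|e_2|\le CH_p(\sqrt\delta)\le C\omega$. By (5), $\varphi(0)|e_2|\le2\sqrt\delta$.

For the lower bound on $\varphi(0)$, use (6). The event $N\ge1/p$ has probability at least $1/8$, and on it
$$(1-\delta)^NA\le e^{-\delta/p}\,\frac{2\sqrt{2\delta}}p\le\frac2{\sqrt\delta}.$$
Hence $\varphi(0)\ge\kappa\ge\sqrt\delta/(8(W+3))$. The claim follows from (9), because $\sqrt\delta\le\omega$.

*(c)* Let $R$ be the event of drawing group 2, and put
$$\rho_0=1-\delta/f_2,\qquad y=a_2\partial_jV_2,\qquad S=|y|/f_2 .$$
Take $U=a_1V_1+\rho_0a_2V_2$, $\nu=\sqrt{f_2}$ and $\omega=1/L$. Define $e_1$ as in (b), and set $e_2=(k(S)-\rho_0)y$.

Since $w_1\le2$, we have $|e_1|\le2\delta$. Since $\mathbb EG^2\le2/f_2$, Jensen's inequality gives $\varphi(0)\ge\kappa\ge\nu/3$. Lemma 1 gives $\rho_0\le k(S)\le1$. Consequently $\varphi(0)|e_2|\le\varphi(S)|y|\le2\nu$ by (5).

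It remains to show $|e_2|\le C/L$, and we may assume that $\delta$ is small. If $f_2\ge\delta^{3/4}$ or $|y|\le\delta^{1/8}$, this follows from $|e_2|\le|y|\delta/f_2$. Otherwise the argument of $H$ in Lemma 2(a), with $\sigma=2$, is at most $3\delta^{1/8}$. Lemma 2(c) then gives $k(S)\le\rho_0+C/L$. Now apply (9). ∎

### B.3 Proof of Theorem 6

Let group 1 have zero loss, so that $\theta$ is a parameter used only by group 2. In group 2, let $\ell'=\operatorname{clip}(\theta)$ with probability $2/3$ and $\ell'=\operatorname{clip}(\theta-1)$ with probability $1/3$. Then $\theta^*=1/3$. Dividing the gradients and $\epsilon$ by $w_2$ leaves the iterates unchanged. We may therefore assume $w_2=1$ and $0<\epsilon\le\sqrt\delta$.

For $0<\theta<1$, the integrand in (1) has the form
$$\frac{M\theta-M'(1-\theta)}{\sqrt{N\theta^2+N'(1-\theta)^2}+\epsilon},$$
with nonnegative coefficients that do not depend on $\theta$. The term containing $M$ is nondecreasing in $\theta$, as one sees by dividing its numerator and denominator by $\theta$. The subtracted term is nonincreasing, by dividing by $1-\theta$. Thus $D$ is nondecreasing on $[0,1]$. It is positive for $\theta\ge1$.

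We show that $D>0$ at $\theta=1/3-b\in[1/4,1/3]$. With $v$ as in (1), put
$$Y=\sqrt{\beta_2v+(1-\beta_2)\theta^2},\qquad Y'=\sqrt{\beta_2v+(1-\beta_2)(1-\theta)^2}.$$
Then $Y'\le3Y$ and $Y'^2-Y^2\ge\delta/3$. Hence, by Jensen's inequality,
$$\varphi_0(\theta)-\varphi_0(1-\theta)=\mathbb E\frac{Y'^2-Y^2}{(Y+Y')(Y+\epsilon)(Y'+\epsilon)}\ge\frac\delta{36}\,\mathbb E(Y+\epsilon)^{-3}\ge\frac\delta{36}\,\varphi_0(\theta)^3 .$$
Also $\mathbb EY^2\le f_2+2\delta$, so $\varphi_0(\theta)^2\ge1/(6(f_2+\delta))$. The differences $\varphi_n(\theta)-\varphi_n(1-\theta)$ are all nonnegative, and $\varphi\le2\varphi_0$ by (4). It follows that
$$\varphi(1-\theta)\le(1-\gamma)\varphi(\theta),\qquad \gamma=\frac{(1-\beta_1)\delta}{432(f_2+\delta)} .$$
Since $b<2\gamma/9$,
$$D(\theta)=\frac{f_2}3\big[2\theta\varphi(\theta)-(1-\theta)\varphi(1-\theta)\big]\ge\frac{f_2}3\,\varphi(\theta)\Big(\frac{2\gamma}3-3b\Big)>0 .$$
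The drift is continuous and is constant for $\theta\ge2$, so it is bounded away from zero on $[\theta^*-b,\infty)$. Apply Lemma 7 with $U'=\min\{1,(\theta-\theta^*+b)_+\}$. ∎

## C A justification of the drift approximation

The following is a standard averaging argument, included for completeness.

**Lemma 7.** *Fix $\epsilon>0$, the weights and the batch size. Then $D$ is bounded and Lipschitz. If $U$ is bounded below and has a bounded Lipschitz gradient, then $\langle\nabla U\cdot D\rangle\le0$.*

*Proof.* Here constants may depend on everything except $\eta$, $t$ and the integer $h\ge1$ used below. For a sequence of gradients $g=(g_0,g_1,\dots)$ indexed by age, let $u(g)=m/(\sqrt v+\epsilon)$. The gradients are bounded, $m$ is linear in $g$, $\sqrt v$ is a norm of $g$ in each coordinate, and $\beta_1\le\sqrt{\beta_2}$. Therefore $u$ is bounded, and
$$\|u(g)-u(g')\|\le C\sum_{n\ge0}\beta_2^{n/2}\|g_n-g_n'\| .\tag{10}$$
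This proves the first claim.

The Adam step at time $t$ is $-\eta u_t$, where $u_t$ is $u$ applied to the past gradients, padded with zeros. For $t>h$, evaluate the gradients of ages $0,\dots,h$ at $\theta_{t-h}$, keeping the same draws. Replace the older gradients by fresh independent ones at $\theta_{t-h}$. The iterates move by at most $C\eta h$ in this window, so by (10) the replacement changes $u_t$ by at most $C(\eta h+\beta_2^{h/2})$.

The draws of ages $0,\dots,h$ are independent of $\theta_{t-h}$. Hence the modified vector has conditional mean $D(\theta_{t-h})$. Using the smoothness of $U$ and the Lipschitz continuity of $D$,
$$\mathbb EU(\theta_{t+1})-\mathbb EU(\theta_t)\le-\eta\,\mathbb E[\nabla U(\theta_t)\cdot D(\theta_t)]+C\eta\big(\eta h+\beta_2^{h/2}\big).$$
Sum over $t\le T$, divide by $\eta T$, and let $T\to\infty$. Then take $h=\lceil\eta^{-1/2}\rceil$ and let $\eta\to0$.

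The initialization corrections of Adam change $u_t$ by an amount that tends to zero as $t\to\infty$, so the same proof covers them. ∎
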